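# A Short Proof and a Correction of the Expected-Update Theorem for Adversarial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Chalasani, Jha, Sadagopan and Wu [1], on the expected SGD update of a logistic model under $\ell_\infty$-adversarial training. The theorem consists of an identity at zero weight, an upper bound and a lower bound. We show that the lower bound is false as printed, so the theorem cannot be proved in its entirety. We then obtain three statements from a single formula, in a few lines: the identity as stated, the upper bound as stated, and a lower bound, valid for all parameters, that differs from the printed one only in its prefactor. The corrected bound implies the printed one whenever the latter is non-negative, which covers the conclusion about weight growth drawn from it in [1]. We also determine exactly when the printed bound holds regardless of the other features.

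## 1 Introduction

Adversarial training [3, 4] was designed to make models robust, but it also changes which features they use. Chalasani, Jha, Sadagopan and Wu [1] studied this effect for logistic models on binary features, against an adversary who may move each feature by at most $\varepsilon$. Their Theorem 3.1 accounts for two phenomena:

- **Shrinkage:** If the absolute correlation of a feature with the label is below $\varepsilon$, the expected update of a non-zero weight points toward zero. This follows from an upper bound on the update.
- **Growth:** If the correlation is well above $\varepsilon$, the expected update of a small weight of the correct sign points away from zero. This follows from a lower bound.

The argument in [1] first compares two conditional expectations in an auxiliary lemma, and then expands the update over the two values of the feature. The lemma relies on the inequality $\sigma(u+a)\le(1+a)\sigma(u)$ for the sigmoid $\sigma$ and $a>0$. This inequality is false, since $\sigma(u+a)/\sigma(u)\to e^a$ as $u\to-\infty$, and the lower bound fails with it.

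Our proof keeps from [1] the idea of conditioning on one feature, and replaces the rest with one observation:

> As a function of one $\pm1$ feature, the expected mis-prediction is affine, and its slope is at most $|w_i|$ times its intercept in absolute value.

Apart from [1], the closest work is its later version [2]. It treats convex losses and groups of features, and proves an identity at zero weight and an upper bound with a different prefactor (as we recall it, through a Chebyshev-type covariance inequality). Its theorem states that the upper bound is tight as the weights tend to zero, but gives no lower bound at a fixed non-zero weight. The removal of weakly correlated features from optimal robust linear classifiers is studied in [5, 6]. Exponential control of logistic quantities under a shift of the argument is a standard tool; see for example [7]. We are not aware of an earlier report of the error, or of a valid proof of a lower bound of the form considered in [1].

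### 1.1 Description of Results

Our contributions are:

- A short proof (Theorem 3.1) of the identity and the upper bound of [1], together with a corrected lower bound. It uses no comparison lemma or covariance inequality. Beyond the formula for the gradient, it needs only $\tanh t\le t$ for $t\ge 0$ and the fact that a correlation lies in $[-1,1]$.
- A one-feature counterexample to the printed lower bound (Example 3.1), and a proof of that bound on exactly the set of parameters where it holds regardless of the other features (Proposition 3.1).
- The sharp threshold for guaranteed weight growth, which comes from the same formula (Section 3.4).

No outside result is used in the proofs.

## 2 Background, Definitions and Notation

### 2.1 Adversarial SGD for Logistic Models

Let $\sigma(u)=1/(1+e^{-u})$ and $\operatorname{sgn}(0)=0$. For weights $w\in\mathbb R^d$, an input $x\in\mathbb R^d$ and a label $y\in\{\pm1\}$, the logistic loss is

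$$L(x,y;w)=\ln\big(1+e^{-y\langle w,x\rangle}\big).$$

Fix $\varepsilon\ge0$. An adversarial SGD step replaces $x$ by $x'=x-\varepsilon y\operatorname{sgn}(w)$. Holding $x'$ fixed, it then adds

$$\Delta w_i:=-\frac{\partial L(x',y;w)}{\partial w_i}$$

to each $w_i$. As in [1], the learning rate is 1. Any other rate rescales the updates and the bounds by the same factor.

### 2.2 The Biased Coins Process

In the Biased Coins Process (BCP) of [1], the label $y$ is uniform on $\{\pm1\}$. Each feature $x_j$ equals $y$ with probability $\frac12+b_j$ and $-y$ otherwise, where $|b_j|\le\frac12$. The coins $yx_1,\dots,yx_d$ are independent.

Independence is implicit in [1], and it cannot be dropped. If $x_1=x_2$, $b_1=b_2=0$, $w=(0,1)$ and $\varepsilon=0$, then $\mathbb E\Delta w_1=\frac12(\sigma(-1)-\sigma(1))\ne0$, contrary to identity (4) below.

### 2.3 Isolating One Feature

Fix $i\in[d]$. Let $s=\operatorname{sgn}(w_i)$ if $w_i\neq0$, and $s=1$ otherwise. Put

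$$t=|w_i|,\qquad Z=s\,yx_i,\qquad \rho=\mathbb EZ=2sb_i,\qquad V=\varepsilon\|w\|_1-\sum_{j\ne i}w_j\,yx_j .$$

Then $Z\in\{\pm1\}$ is independent of $V$, and $\varepsilon\|w\|_1-y\langle w,x\rangle=V-tZ$. The *expected mis-prediction* given $Z=z$ is

$$\sigma_i(z):=\mathbb E\,\sigma(V-tz),\qquad z\in\{\pm1\}. \tag{1}$$

By independence, this agrees with the conditional expectation defined in [1, Eq. (16)] whenever the conditioning event there has positive probability. It also gives that quantity its natural meaning when $w_i=0$ or $|b_i|=\frac12$.

## 3 Analysis of the Expected SGD Update

### 3.1 Adversarial Perturbation and Gradient

The following computation is well known [1, 3]. We include it to keep the paper self-contained.

**Lemma 3.1 (Adversarial update for logistic models)** *The point $x'$ maximizes the loss over the $\ell_\infty$-ball of radius $\varepsilon$ around $x$, and*

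$$s\,\Delta w_i=\begin{cases}\sigma(V-tZ)\,Z&\text{if } w_i=0,\\ \sigma(V-tZ)\,(Z-\varepsilon)&\text{if } w_i\ne0.\end{cases}\tag{2}$$

**Proof:** The loss is decreasing in $y\langle w,x\rangle$. A perturbation in the ball lowers this quantity by at most $\varepsilon\|w\|_1$, and $x'$ lowers it by exactly that amount. Differentiating gives $\Delta w_i=\sigma(-y\langle w,x'\rangle)\,yx_i'$, where $-y\langle w,x'\rangle=V-tZ$ and $yx'_i=yx_i-\varepsilon\operatorname{sgn}(w_i)$. □

### 3.2 Expected Updates on BCP Data

We write

$$m:=\frac{\sigma_i(1)+\sigma_i(-1)}2,\qquad B:=2b_i\operatorname{sgn}(w_i)-|w_i|-\varepsilon(1+|w_i|).$$

In this notation, the lower bound printed in [1, Eq. (19)] for $w_i\ne0$ is

$$\operatorname{sgn}(w_i)\,\mathbb E\Delta w_i\ \ge\ \sigma_i(1)\,B. \tag{3}$$

Our main result, proved in Appendix A, replaces the prefactor $\sigma_i(1)$ in (3) by $m$. Statements (4) and (5) are Eqs. (17) and (18) of [1], unchanged.

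**Theorem 3.1 (Expected adversarial update, corrected)** *For every $w\in\mathbb R^d$, $\varepsilon\ge0$ and $i\in[d]$, the following hold when $(x,y)$ is drawn from the BCP.*

1. *If $w_i=0$, then*
$$\mathbb E\Delta w_i=2b_i\,\sigma_i(1)=2b_i\,\sigma_i(-1). \tag{4}$$

2. *If $w_i\ne0$, then*
$$\operatorname{sgn}(w_i)\,\mathbb E\Delta w_i\ \le\ \sigma_i(1)\big(2b_i\operatorname{sgn}(w_i)-\varepsilon\big) \tag{5}$$
*and*
$$\operatorname{sgn}(w_i)\,\mathbb E\Delta w_i\ \ge\ m\,B. \tag{6}$$
*Moreover, (3) holds whenever $B\ge0$.*

### 3.3 Range of Validity of the Printed Lower Bound

Some change to (3) is unavoidable, even for a weight of the correct sign.

**Example 3.1 (Failure of the printed bound)** Take $d=1$, $\varepsilon=0$, $b_1=0.1$ and $w_1=\ln 9$. Then $\sigma_1(1)=0.1$ and $\sigma_1(-1)=0.9$, so

$$\mathbb E\Delta w_1=0.6\cdot0.1-0.4\cdot0.9=-0.3 .$$

The right side of (3) is $0.1\,(0.2-\ln9)$, which exceeds $-0.2$ because $\ln 9<2.2$. Hence (3) fails. By continuity it also fails for all small $\varepsilon>0$.

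The next result, proved in Appendix B, says exactly how much of (3) survives. It is not needed for Theorem 3.1.

**Proposition 3.1 (Exact range of the printed bound)** *Fix $\varepsilon\ge0$, $w_i\ne0$ and $b_i$. Inequality (3) holds for every number of other features, and all values of their weights and biases, if and only if*

$$\varepsilon\ge1\qquad\text{or}\qquad(1-\rho)(e^{2t}-1)\le2t. \tag{7}$$

### 3.4 Implications of the Results

For $w_i\ne0$, the proof of Theorem 3.1 gives the exact formula

$$\operatorname{sgn}(w_i)\,\mathbb E\Delta w_i=m(\rho-\varepsilon)-h(1-\varepsilon\rho), \tag{8}$$

where $h=\frac12\big(\sigma_i(-1)-\sigma_i(1)\big)$ satisfies $0\le h\le m\tanh t$.

**(1). The conclusions of [1] on the direction of the update stand.** By (4), a zero weight moves on average in the direction of its bias. By (5), the expected update of a non-zero weight points toward zero when $\rho<\varepsilon$. By (6), it points away from zero when $\varepsilon<(\rho-t)/(1+t)$, which is condition (21) of [1].

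**(2). The growth threshold can be made sharp.** The right side of (8) is positive whenever

$$\varepsilon<\varepsilon^*:=\frac{\rho-\tanh t}{1-\rho\tanh t}.$$

Indeed $\varepsilon^*\le1$, so $1-\varepsilon\rho>0$, and $h\le m\tanh t$ bounds (8) below by $m(1-\rho\tanh t)(\varepsilon^*-\varepsilon)$.

No $\varepsilon>\varepsilon^*$ guarantees growth for all choices of the other features. For $\varepsilon\ge1$ this follows from (5). For $\varepsilon^*<\varepsilon<1$, the two-feature family in Appendix B has $h/m=\sinh t/(e^V+\cosh t)\to\tanh t$, so (8) is eventually negative.

**(3). The later upper bound follows for this model.** Let $\bar\sigma=\mathbb E\,\sigma(V-tZ)=m-h\rho$. The right side of (8) equals $\bar\sigma(\rho-\varepsilon)-h(1-\rho^2)$. Dropping the last term gives the single-feature bound of [2, Theorem 3.1] for the logistic loss on BCP data, so that term is exactly the slack in the bound.

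## 4 Conclusion and Future Work

Writing the expected mis-prediction as an affine function of one coin reduces the expected update to formula (8), from which both bounds can be read off. The lower bound of [1] needs a different prefactor in general, but its consequence for weight growth is unaffected. Our argument uses that the feature is binary and independent of the other coins. It would be interesting to find an equally short lower bound for the groups of dependent features considered in [2].

## Appendix A Proof of Theorem 3.1

**Theorem 3.1 (restated in the notation of Section 2.3)** *If $w_i=0$, then $\mathbb E\Delta w_i=2b_i\sigma_i(1)=2b_i\sigma_i(-1)$. Otherwise, with $B=\rho-\varepsilon-t(1+\varepsilon)$,*

$$mB\ \le\ s\,\mathbb E\Delta w_i\ \le\ \sigma_i(1)(\rho-\varepsilon),$$

*and (3) holds if $B\ge0$.*

**Proof:** For $z=\pm1$, multiply the numerator and denominator of $\sigma(V-tz)=e^V/(e^V+e^{tz})$ by $e^V+e^{-tz}$. This gives

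$$\sigma(V-tz)=K\,\big(e^V+\cosh t-z\sinh t\big),\qquad K:=\frac{e^V}{(e^V+e^t)(e^V+e^{-t})}>0 .$$

Taking expectations, $\sigma_i(z)=m-hz$ with $m=\mathbb E[K(e^V+\cosh t)]$ and $h=\mathbb E[K]\sinh t$. Hence

$$0\le h\le m\tanh t\le mt .$$

Since $V$ and $Z$ are independent, we may replace $\sigma(V-tZ)$ by $m-hZ$ when taking the expectation of (2).

If $w_i=0$, then $h=0$. So $\sigma_i(\pm1)=m$ and $\mathbb E\Delta w_i=m\,\mathbb EZ=2b_im$, which is (4).

If $w_i\ne0$, then $Z^2=1$ gives

$$s\,\mathbb E\Delta w_i=\mathbb E\big[(m-hZ)(Z-\varepsilon)\big]=m(\rho-\varepsilon)-h(1-\varepsilon\rho).$$

As $|\rho|\le1$, we have $\rho-\varepsilon\le1-\varepsilon\rho\le1+\varepsilon$. Together with $0\le h\le mt$, this yields

$$m\big[\rho-\varepsilon-t(1+\varepsilon)\big]\ \le\ s\,\mathbb E\Delta w_i\ \le\ (m-h)(\rho-\varepsilon).$$

These are (6) and (5), because $m-h=\sigma_i(1)$. Finally $m\ge\sigma_i(1)$, so (6) implies (3) when $B\ge0$. □

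## Appendix B Proof of Proposition 3.1

**Proposition 3.1 (restated)** *For fixed $\varepsilon\ge0$, $w_i\ne0$ and $b_i$, inequality (3) holds for all choices of the other features if and only if $\varepsilon\ge1$ or $(1-\rho)(e^{2t}-1)\le2t$.*

**Proof:** Substituting $m=\sigma_i(1)+h$ in (8) gives

$$s\,\mathbb E\Delta w_i-\sigma_i(1)B=(1+\varepsilon)\big[t\,\sigma_i(1)-(1-\rho)h\big].$$

Let $R=\sigma_i(-1)/\sigma_i(1)$, so that $2h=(R-1)\,\sigma_i(1)$. Then (3) is equivalent to

$$(1-\rho)(R-1)\le2t. \tag{9}$$

By (1), $R=\mathbb E[r(V)\,\sigma(V-t)]\,/\,\mathbb E[\sigma(V-t)]$ is a weighted average of the values $r(V)$, where

$$r(v):=\frac{\sigma(v+t)}{\sigma(v-t)}=1+\frac{2\sinh t}{e^v+e^{-t}} .$$

The function $r$ is decreasing, tends to $e^{2t}$ as $v\to-\infty$, and satisfies $r(t)=1+\tanh t$.

*Sufficiency.* We always have $R\le e^{2t}$, so the second condition in (7) implies (9). If instead $\varepsilon\ge1$, then

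$$V=\varepsilon t+\sum_{j\ne i}\big(\varepsilon|w_j|-w_j\,yx_j\big)\ge t .$$

Thus $0\le R-1\le\tanh t\le t$, and (9) follows from $1-\rho\le2$.

*Necessity.* Suppose $\varepsilon<1$. Take exactly one other feature, with bias $\frac12$ and weight $M>0$. Then $V$ is the constant $\varepsilon t-(1-\varepsilon)M$, so $R=r(V)\to e^{2t}$ as $M\to\infty$. If $(1-\rho)(e^{2t}-1)>2t$, then (9) fails for all large $M$. □
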